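# Gaussian Processes over probability measures: on the local maxima of the Wasserstein Squared Exponential process and the Jeffreys law of their weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Squared Exponential kernel defines a Gaussian Process over the probability measures on an interval. We ask how many local maxima a sample of this process has, and what they look like. If the support is fixed, the local maxima are dense in the probability simplex. If the support is free, they are finitely many and all discrete, and we compute their intensity exactly: the interior atoms are uniform and the weights follow the Jeffreys distribution Dirichlet(1/2, …, 1/2). We then obtain the exact tail asymptotics of the global maximum and the law of the maximizer at high levels. For a short length-scale $\rho$, the expected number of local maxima is $\exp((1+o(1))/(e\rho))$, and the number of atoms of the maximizer has order $1/\rho$.

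## 1 Introduction

### 1.1 Motivation

Candelieri, Ponti and Archetti (2022) study Gaussian Process (GP) regression over univariate discrete measures with a common support. They use the Wasserstein Squared Exponential (WSE) kernel

$$k_{\mathcal WSE}(\alpha,\alpha')=\exp\left(-\frac{\mathcal W_2^2(\alpha,\alpha')}{2\rho^2}\right).$$

They suggest enlarging the common support when the data require it, and they name Bayesian Optimization as the next step. Optimization raises a question that regression does not. If a sample of this GP is maximized, as in Thompson sampling, how many optima are there, and how large a support do they need?

One might expect a free support to make matters worse, since the input space becomes infinite-dimensional. We show that it reduces infinitely many local maxima to finitely many, with an explicit distribution.

### 1.2 Related works

Positive definiteness of the univariate WSE kernel is established in Kolouri et al. (2016) and Bachoc et al. (2018). We know of no earlier published description of the maxima of its sample paths.

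In finite dimension, Fyodorov (2004, 2015) and Cheng and Schwartzman (2018) express the density of maxima of isotropic fields through random matrices. Taylor et al. (2005) and Azaïs and Wschebor (2008) obtain sharp tails for the global maximum. The latter treat convex polytopes face by face, and our Sec. 3.1 follows that approach. These results concern index sets with finitely many strata, and do not cover the space considered here.

In quantile coordinates, this space is the closed convex hull of the Wiener spiral. Gao and Vitale (2001) computed its intrinsic volumes through the approximating simplices that we also use; see also Kabluchko and Zaporozhets (2016). The discreteness of our maxima has a precedent in the piecewise linear concave majorant of Brownian motion (Groeneboom, 1983), which solves a concave quadratic problem. Our objective is not concave, and the main difficulty is to prove that local maxima neither merge nor disappear in the infinite-dimensional limit.

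### 1.3 Contributions

For the WSE process over all probability measures on $[0,1]$, we prove:

- an **exact formula for the intensity of local maxima**, showing that they are finitely many and discrete, with Jeffreys weights (Theorem 1);
- the **exact tail** of the global maximum $M$,
$$\mathbb P(M>u)\sim\frac{\rho^{1/3}}{\sqrt3\,\pi\,u^{4/3}}\exp\left(-\frac{u^2}{2}+\frac32\Big(\frac u\rho\Big)^{2/3}\right),$$
with the conditional law of the maximizer (Theorem 2);
- the growth of the expected number of local maxima, and of the support of the maximizer, as $\rho\to0$ (Theorem 3);
- a comparison with the fixed-support model (Theorem 4).

### 1.4 Organization of the paper

Sec. 2 collects notation and known tools. Sec. 3 determines the law of the local maxima, and Sec. 4 applies it to the global maximum. Sec. 5 returns to fixed supports, and Sec. 6 states the limitations.

## 2 Background

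### 2.1 The WSE process

Let $\mathcal P$ be the set of probability measures on $[0,1]$, with the Euclidean ground metric. Quantile functions identify $(\mathcal P,\mathcal W_2)$ isometrically with the compact convex set

$$\mathcal K=\{q\in L^2(0,1): q\text{ nondecreasing},\ 0\le q\le1\}.$$

Let $f$ be the centred GP on $L^2(0,1)$ with covariance $e^{-\|q-q'\|^2/2\rho^2}$. The $\varepsilon$-covering number of $\mathcal K$ is at most $e^{C/\varepsilon}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By Dudley's theorem, we may therefore take $f$ continuous on $\mathcal K$. The standard Gaussian inequalities used below are in Ledoux and Talagrand (1991).

A continuous GP with nondegenerate increments almost surely has a unique maximizer on a given compact set (Kim and Pollard, 1990, Lemma 2.6). We write:

- $\alpha^*$ for the maximizer of $f$ on $\mathcal P$, and $M=f(\alpha^*)$;
- $\mathcal M$ for the set of local maxima of $f$ on $\mathcal P$;
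- $s(\alpha)\in\{0,1,\dots,\infty\}$ for the number of support points of $\alpha$ in $(0,1)$.

For $k\ge0$, let $J_k$ be the law of the random measure

$$\alpha=a_0\delta_0+\sum_{i=1}^k a_i\delta_{z_i}+a_{k+1}\delta_1. \tag{1}$$

Here $z_1<\dots<z_k$ are ordered independent uniform points of $(0,1)$. The weights $(a_0,\dots,a_{k+1})$ are independent of them and Dirichlet$(\frac12,\dots,\frac12)$.

### 2.2 The Kac–Rice formula and random matrices

Let $X$ be a smooth stationary Gaussian field on a Euclidean space. Let $F$ be a bounded, relatively open subset of an affine subspace, and suppose that the gradient $\nabla_FX$ along $F$ has a density $p$. Then the critical points of $X|_F$ are almost surely nondegenerate, and for Borel $\Psi\ge0$,

$$\mathbb E\sum_{x\in F:\,\nabla_FX(x)=0}\Psi(x,X)=p(0)\int_F\mathbb E\big[\,|\det\nabla_F^2X(x)|\,\Psi(x,X)\ \big|\ \nabla_FX(x)=0\big]\,dx. \tag{2}$$

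See Azaïs and Wschebor (2009, Theorem 6.4 and Proposition 6.5). The identity extends from bounded continuous to Borel weights because both sides define finite measures.

Let $G_k$ be a symmetric $k\times k$ matrix with independent centred Gaussian entries on and above the diagonal, of variance 2 on it and 1 above it. Let $\xi\sim\mathcal N(0,1)$ be independent of $G_k$. Set $D_0=1$ and

$$D_k=\det(\xi I-G_k)\,\mathbf 1\{\xi I\succ G_k\},\qquad c_k=\frac1{(\sqrt2\rho)^k\,k!\,\Gamma(k/2+1)}.$$

Define finite measures on $\mathbb R$ by $\sigma_k(B)=c_k\,\mathbb E[D_k;\ \xi\in B]$. If $\Lambda_k$ is the largest eigenvalue of $G_{k+1}$, then

$$\sigma_k(B)=\frac{\beta_k}{\rho^kk!}\,\mathbb E\big[e^{-\Lambda_k^2/4};\ \Lambda_k\in B\big],\qquad \beta_k=\sqrt{\frac2\pi}\,\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2+1)}. \tag{3}$$

This is Fyodorov's identity (compare Cheng and Schwartzman, 2018). It follows by adjoining $\xi$ to the eigenvalues of $G_k$, whose density is proportional to $\prod_{i<j}|x_i-x_j|\prod_ie^{-x_i^2/4}$, and comparing normalizing constants.

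We have $\sigma_0(\mathbb R)=1$, $\beta_0=\sqrt2$, and $\beta_k\le1$ for $k\ge1$. Hence

$$\sigma_k(\mathbb R)\le\frac1{\rho^kk!},\qquad \sigma_k((u,\infty))\le\frac{\sqrt2\,e^{-u^2/4}}{\rho^kk!}\quad(u\ge0). \tag{4}$$

## 3 On the local maxima of the WSE process

### 3.1 Local maxima over empirical measures

Throughout, $n$ is a power of 2 and $I_n=\{0,1/n,\dots,1\}$. Let $H_n\subset L^2(0,1)$ consist of the functions that are constant between consecutive points of $I_n$. Then $\mathcal K_n=\mathcal K\cap H_n$ represents the empirical measures of $n$ points. These sets increase, and their union is dense in $\mathcal K$. We take $f$ smooth on each $H_n$, and denote by $\mathcal M_n$ its set of local maxima on $\mathcal K_n$.

The set $\mathcal K_n$ is a simplex with vertices $e_t=\mathbf 1_{(t,1)}$, $t\in I_n$. A subset $T=\{t_0<\dots<t_k\}$ of $I_n$ spans a face with relative interior $F_T$ and direction space $L_T$. The points of $F_T$ are the measures (1) with $0<z_1<\dots<z_k<1$ and

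$$a_0=t_0,\qquad a_i=t_i-t_{i-1}\ \ (1\le i\le k),\qquad a_{k+1}=1-t_k.$$

For $g\in H_n$, put $S_g(t)=\int_0^tg$. Since $\langle g,e_t\rangle=S_g(1)-S_g(t)$, the normal cone of this face is

$$\mathcal N_T=\{g\in H_n: S_g\text{ attains its minimum at every point of }T\}\subset L_T^\perp.$$

Let $\gamma_T$ be the standard Gaussian measure of $\mathcal N_T$ within $L_T^\perp$. Define

$$\mu_{n,k}=\sum_{|T|=k+1}\gamma_T\,\mathrm{vol}_k|_{F_T},\qquad V_k=\frac{\pi^{k/2}}{k!\,\Gamma(k/2+1)}.$$

The next lemma refines the computation of Gao and Vitale (2001) by keeping track of the weights.

**Lemma 1.** *As $n\to\infty$, $\mu_{n,k}\to V_kJ_k$ weakly. Moreover,*

$$(1-2k^{3/2}n^{-1/2})\,V_k\le\mu_{n,k}(\mathcal K)\le V_k. \tag{5}$$

*For $k\ge1$ and $\kappa>0$, we also have $\mu_{n,k}\{\min_{1\le i\le k}a_i<\kappa\}\le2\sqrt\kappa\,V_{k-1}$.*

**Proof.** Put $d_i=na_i$. For a standard Gaussian $g\in L_T^\perp$, the path $S_g$ consists of independent pieces: random-walk bridges on the $k$ inner blocks and free walks on the two outer blocks.

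A bridge of $d$ steps stays nonnegative with probability $1/d$, by cyclic symmetry. A free walk does so with probability $p_d=\binom{2d}d4^{-d}$, by Sparre Andersen's theorem (Feller, 1971, Ch. XII). Thus

$$\gamma_T=\frac{p_{d_0}\,p_{d_{k+1}}}{d_1\cdots d_k}.$$

The volume element of $F_T$ is $\sqrt{a_1\cdots a_k}\,dz$. So the locations are uniform on each face, and the face has mass

$$\frac1{k!}\,p_{d_0}p_{d_{k+1}}\prod_{i=1}^k(nd_i)^{-1/2}. \tag{6}$$

Since $\sum_{i+j=r}p_ip_j=1$, the total mass is

$$\frac1{k!}\sum_{\substack{d_1,\dots,d_k\ge1\\ d_1+\dots+d_k\le n}}\ \prod_{i=1}^k(nd_i)^{-1/2}.$$

This is a lower Riemann sum for

$$V_k=\frac1{k!}\int_{a_i>0,\ \sum a_i\le1}\ \prod_{i=1}^ka_i^{-1/2}\,da.$$

By monotonicity, it also dominates the part of this integral where every $a_i\ge1/n$. In both the sum and the integral, the contribution of $\{\min a_i<\kappa\}$ is at most $2\sqrt\kappa\,V_{k-1}$. This proves the last claim. Taking $\kappa=1/n$ and using $V_{k-1}\le k^{3/2}V_k$ gives (5).

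Finally, $p_d\sim(\pi d)^{-1/2}$. Hence (6) is asymptotic to $(\pi k!)^{-1}n^{-k-1}\prod_{i=0}^{k+1}a_i^{-1/2}$, uniformly when all weights are bounded away from zero. The limiting density is $V_k$ times the Dirichlet density, and (5) excludes additional mass at the boundary. QED.

Fix $q\in F_T$ and write

$$f(q)=\xi,\qquad \rho\nabla f(q)=g,\qquad \rho^2\nabla^2f(q)|_{L_T}=G_k-\xi I.$$

Differentiating the covariance shows that $\xi$, $g$, $G_k$ are independent. The vector $g$ is standard Gaussian in $H_n$, and $\xi,G_k$ are as in Sec. 2.2. Regression on $g$ gives

$$f(q+h)=R_q(q+h)+\rho^{-1}\langle g,h\rangle\,e^{-\|h\|^2/2\rho^2}, \tag{7}$$

with $R_q$ independent of $g$. At $q$, the field $R_q$ has zero gradient and the same value and Hessian as $f$. Let $\mathbb P_q$ be the law of (7) when $g$ is instead a standard Gaussian vector of $L_T^\perp$ conditioned to lie in $\mathcal N_T$.

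A local maximum in $F_T$ satisfies $g\in\mathcal N_T$ and $\xi I\succeq G_k$. Conversely, $q$ is a local maximum if $g$ is in the relative interior of $\mathcal N_T$ and $\xi I\succ G_k$. By Sec. 2.2, the borderline cases almost surely never occur. Applying (2) to every face, with $p(0)=(\rho/\sqrt{2\pi})^k$, gives

$$\mathbb E\sum_{q\in\mathcal M_n}\Psi(q,f)=\sum_{k}(\sqrt{2\pi}\rho)^{-k}\int\mathbb E_q[D_k\Psi(q,f)]\,\mu_{n,k}(dq). \tag{8}$$

Note that $(\sqrt{2\pi}\rho)^{-k}V_k=c_k$.

### 3.2 Stability under refinement

Call $q\in\mathcal M_n$ **$r$-stable** if $f(x)<f(q)$ for all $x\in\mathcal K_n$ with $0<\|x-q\|\le r$. The key step is to find a radius $r$ that does not depend on $n$.

**Lemma 2.** *Fix $\rho$ and $k$. The expected number of points $q\in\mathcal M_n$ with $s(q)=k$ that are not $r$-stable tends to zero as $r\to0$, uniformly in $n$.*

**Proof.** Consider the measure $\Pi_n=\mu_{n,k}(dq)\,\mathbb P_q$, which has mass at most $V_k$. Since $\mathbb ED_k^2<\infty$, by (8) and Cauchy–Schwarz it suffices to prove that

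$$\sup_n\Pi_n(D_k>0,\ q\text{ is not }r\text{-stable})\to0.$$

Let

$$U_n=\{\pm(t'-t)^{-2/5}\mathbf 1_{(t,t')}: t<t'\text{ in }I_n\}.$$

Its elements have $L^2$ norm at most 1. Let $|\cdot|_*$ be the norm on $H_n$ with unit ball $\operatorname{conv}U_n$, and let $[g]=\max_{u\in U_n}\langle g,u\rangle$ be the dual norm. For smooth $\phi$, put

$$A_n(\phi)=\max_{j\in\{2,3\}}\ \sup_{x\in\mathcal K_n,\ u_i\in U_n}|\nabla^j\phi(x)[u_1,\dots,u_j]|.$$

With $d_T(t)=\operatorname{dist}(t,T)$ and $\kappa\in(0,1)$, consider three conditions:

- **(a)** $\xi I-G_k\succeq\kappa I$ and $a_1,\dots,a_k\ge\kappa$;
- **(b)** $A_n(R_q)\le1/\kappa$;
- **(c)** $S_g(t)-S_g(t_0)\ge\kappa\,d_T(t)^{7/10}$ for all $t\in I_n$.

We show that, within $\{D_k>0\}$, each fails on a set whose $\Pi_n$-measure tends to zero with $\kappa$, uniformly in $n$. We then show that together they imply stability. No constant below depends on $n$ or $q$.

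*Condition (a).* This follows from Lemma 1, because the law of $(\xi,G_k)$ is fixed.

*Condition (b).* The spectral measure of $f$ on $H_n$ is $\mathcal N(0,\rho^{-2}I)$. Hölder's inequality therefore gives

$$\mathbb E\big(\nabla^jf(x)[u_1,\dots,u_j]\big)^2\le(2j-1)!!\,\rho^{-2j}\prod_i\|u_i\|^2$$

for all $j$ and all vectors $u_i$. So the processes defining $A_n(f)$ have bounded variance, and canonical distance at most $C(\|x-x'\|+\sum_i\|u_i-u_i'\|)$. The same holds for $R_q$, because regression reduces variances.

The covering numbers of $U_n$ are polynomial in $1/\varepsilon$, uniformly in $n$. Indeed, elements with $t'-t\le\varepsilon^{10}$ are within $\varepsilon$ of zero, and for the others it suffices to locate $t,t'$ to polynomial accuracy. Together with the entropy bound for $\mathcal K$, Dudley's inequality gives

$$\mathbb EA_n(f)\le C,\qquad \mathbb EA_n(R_q)\le C. \tag{9}$$

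Markov's inequality now handles (b).

*Condition (c).* We first bound $\int[g]\,d\Pi_n$. On $F_T\times\mathcal N_T$, the pair $(q,g)$ has density $(2\pi)^{-(n-k)/2}e^{-\|g\|^2/2}$ under $\Pi_n$. The map $(q,g)\mapsto y=q+g$ preserves volume. Its images for different faces are disjoint, since $q$ is the projection of $y$ on $\mathcal K_n$.

Because $|q|_*\le1$ and $\|q\|\le1$, we have $\|g\|^2\ge\|y\|^2-2[y]$ and $[g]\le[y]+1$. Thus, for $Y$ standard Gaussian in $H_n$,

$$\int[g]\,d\Pi_n\le(2\pi)^{k/2}\,\mathbb E\big[([Y]+1)e^{[Y]}\big]\le C. \tag{10}$$

The last bound is Fernique's theorem, since $[Y]$ is dominated by the $2/5$-Hölder seminorm of Brownian motion.

For $\tau\in\{1,1/2,\dots,1/n\}$, define $v_\tau\in\mathcal N_T$ by

$$S_{v_\tau}(t)-S_{v_\tau}(t_0)=\min(d_T(t)/\tau,\,1),\qquad t\in I_n.$$

This function equals $1/\tau$ or $-1/\tau$ on each of at most $2k+2$ intervals of length at most $\tau$, and vanishes elsewhere. Hence

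$$\|v_\tau\|^2\le C/\tau,\qquad |\langle g,v_\tau\rangle|\le C\tau^{-3/5}[g].$$

For $\eta>0$ we have $\mathcal N_T+\eta v_\tau\subset\mathcal N_T$. Translating the Gaussian density gives

$$\mathbb P_q(g\in\mathcal N_T+\eta v_\tau)=\mathbb E_q\,e^{-\eta\langle g,v_\tau\rangle-\eta^2\|v_\tau\|^2/2}\ge1-C\eta\tau^{-3/5}\,\mathbb E_q[g]-C\eta^2/\tau.$$

On this event, $S_g(t)-S_g(t_0)\ge\eta$ whenever $d_T(t)\ge\tau$. Choose $\eta=\kappa(2\tau)^{7/10}$. Then the intersection of these events over $\tau$ implies (c). By (10), its complement has $\Pi_n$-measure at most

$$C\sum_\tau(\kappa\tau^{1/10}+\kappa^2\tau^{2/5})\le C'\kappa.$$

*The conditions imply stability.* Constants may now depend on $\kappa$. Write $x\in\mathcal K_n$ as a convex combination $\sum_t\nu_te_t$, and let $\bar t$ be a point of $T$ nearest to $t$. Decompose $h=x-q$ as $h_1+h_2$, where

$$h_1=\sum_t\nu_te_{\bar t}-q\in L_T,\qquad h_2=\sum_t\nu_t(e_t-e_{\bar t}).$$

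Put $w=\sum_t\nu_t\,d_T(t)^{2/5}$. Then $\|h_2\|\le|h_2|_*\le w$, and (a) gives $|h_1|_*\le C\|h_1\|$. By (c) and Jensen's inequality,

$$-\langle g,h\rangle=\sum_t\nu_t\big(S_g(t)-S_g(t_0)\big)\ge\kappa\,w^{7/4}.$$

Apply Taylor's formula to $R_q$ in (7), using (a), (b) and $\|h\|\le1$. We obtain

$$f(x)-f(q)\le-c\|h_1\|^2-c\,w^{7/4}+C\big(w\|h_1\|+w^2+(\|h_1\|+w)^3\big).$$

Since $Cw\|h_1\|\le\frac c2\|h_1\|^2+C'w^2$ and $7/4<2$, the right-hand side is negative whenever $\|h_1\|+w$ is positive and small enough.

Finally, $\sum_t\nu_td_T(t)=-\langle v_1,h\rangle\le\|h\|$, because $|v_1|\le1$. Hence $w\le\|h\|^{2/5}$ and $\|h_1\|\le\|h\|+w$. So $q$ is $r$-stable for some $r=r(\kappa,k,\rho)>0$. QED.

### 3.3 The exact law

**Theorem 1.** *Almost surely $\mathcal M$ is finite, and each of its elements is a finitely supported measure with atoms at 0 and 1. For Borel sets $A\subset\mathcal P$ and $B\subset\mathbb R$,*

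$$\mathbb E\,\#\{\alpha\in\mathcal M\cap A: f(\alpha)\in B\}=\sum_{k=0}^\infty J_k(A)\,\sigma_k(B). \tag{11}$$

*In particular, $\mathbb E|\mathcal M|\le e^{1/\rho}$.*

**Proof.** Let $\Theta=\sum_kJ_k\otimes\sigma_k$. Its total mass $|\Theta|$ is at most $e^{1/\rho}$ by (4). By (8), the points $(q,f(q))$, $q\in\mathcal M_n$, have intensity

$$\Theta_n=\sum_kV_k^{-1}\mu_{n,k}\otimes\sigma_k.$$

Lemma 1 and dominated convergence show that $\Theta_n\to\Theta$ weakly.

*Upper bound.* Consider the closed balls of $\mathcal K$ with rational radii and centres in a countable dense set. Almost surely, $f$ has a unique maximizer on each of them. The set $\mathcal M$ consists of those maximizers that are interior to their ball, so it is a measurable countable random set.

Let $q$ be such a maximizer. By compactness, density and uniqueness, the maximizers of $f$ over the intersection of its ball with $\mathcal K_n$ converge to $q$. They eventually lie in the interior of the ball, and thus in $\mathcal M_n$. Therefore, for bounded continuous $\varphi\ge0$,

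$$\sum_{q\in\mathcal M}\varphi(q,f(q))\le\liminf_n\sum_{q\in\mathcal M_n}\varphi(q,f(q)).$$

By Fatou's lemma, the intensity on the left of (11) is dominated by $\Theta$. This proves the almost sure statements.

*Lower bound.* It remains to show that $\mathbb E|\mathcal M|\ge|\Theta|$. Let $X_{n,r}$ count the $r$-stable points of $\mathcal M_n$. They are more than $r$ apart, so $X_{n,r}$ is bounded by a packing number of $\mathcal K$.

Suppose that $X_{n,r}\ge j$ along a subsequence. By compactness, we can extract $j$ sequences of stable points with distinct limits. Each limit $q$ satisfies $f(x)\le f(q)$ for all $x\in\bigcup_n\mathcal K_n$ with $\|x-q\|<r$. By density and continuity, $q\in\mathcal M$.

Thus $\limsup_nX_{n,r}\le|\mathcal M|$, and the reverse Fatou lemma gives $\mathbb E|\mathcal M|\ge\limsup_n\mathbb EX_{n,r}$. Letting $r\to0$, Lemmas 1 and 2 yield $\mathbb E|\mathcal M|\ge\sum_{k\le k_0}\sigma_k(\mathbb R)$ for every $k_0$. QED.

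**Remark 1.** For every $\rho$, on average exactly one local maximum is supported on $\{0,1\}$, and its weight has the arcsine intensity. On average $\sqrt3/(\pi\rho)$ local maxima have three atoms. Given the number of atoms, the intensity of weights and locations depends neither on $\rho$ nor on the height.

## 4 On the global maximum

### 4.1 High levels

Theorem 1 describes all local maxima together. At high levels it also describes the global one. Fix $\rho$, put $L=(u/\rho)^{2/3}$, and let $\pi_u$ be the probability distribution on $k\ge0$ proportional to $c_ku^k$.

**Theorem 2.** *As $u\to\infty$,*

$$\mathbb P(M>u)\sim\frac{\rho^{1/3}}{\sqrt3\,\pi\,u^{4/3}}\,e^{-u^2/2+3L/2}. \tag{12}$$

*The total variation distance between the law of $\alpha^*$ given $M>u$ and the mixture $\sum_k\pi_u(k)J_k$ tends to zero. Under the same conditioning, $(s(\alpha^*)-L)/\sqrt{2L/3}$ converges in law to $\mathcal N(0,1)$.*

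**Proof.** Write $\bar\Phi(u)=\mathbb P(\xi>u)$ and $W(u)=\sum_kc_ku^k$. For $k\ge1$, Stirling's formula gives

$$c_ku^k=\frac{1+O(1/k)}{\sqrt2\,\pi k}\Big(\frac{eL}k\Big)^{3k/2}.$$

The concave exponent $\frac32k\log(eL/k)$ has its maximum $3L/2$ at $k=L$, with second derivative $-3/(2L)$ there. By Laplace's method, $\pi_u$ is asymptotically normal with mean $L$ and variance $2L/3$, and

$$W(u)\sim\sqrt{\frac2{3\pi L}}\,e^{3L/2}.$$

So (12) is equivalent to $\mathbb P(M>u)\sim\bar\Phi(u)W(u)$.

*Upper bound.* For $x>0$, the inequality $1-t\le e^{-t}$ gives

$$\mathbb E[D_k\mid\xi=x]\le x^k\,\mathbb Ee^{-\operatorname{tr}G_k/x}=x^ke^{k/x^2}.$$

Given $\xi>u$, the overshoot $\xi-u$ is stochastically dominated by an exponential variable of rate $u$. Hence, for $k\le u^{3/4}$,

$$\mathbb E[D_k\mid\xi>u]\le\frac{u^ke^{k/u^2}}{1-k/u^2}=(1+o(1))\,u^k.$$

In the same range, $\mathbb E(\operatorname{tr}G_k)^2=2k$ and $\mathbb E\operatorname{tr}G_k^2=k(k+1)$ are $o(u^2)$. Expanding the logarithm of the determinant shows that, with probability tending to one uniformly in these $k$,

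$$uI\succ G_k\quad\text{and}\quad\det(uI-G_k)\ge(1-o(1))\,u^k. \tag{13}$$

Consequently, uniformly for $k\le u^{3/4}$,

$$\sigma_k((u,\infty))=(1+o(1))\,\bar\Phi(u)\,c_ku^k. \tag{14}$$

For arbitrary $k$ and large $u$, the overshoot bound gives $\mathbb E[D_k\mid\xi>u]\le(4u)^k+k!\,(4/u)^k$. Since $c_k\le(Ck^{-3/2})^k$, the terms with $k>u^{3/4}$ contribute $o(\bar\Phi(u))$ to $\sum_k\sigma_k((u,\infty))$ and $o(1)$ to $W(u)$. By Theorem 1,

$$\mathbb P(M>u)\le\sum_k\sigma_k((u,\infty))\sim\bar\Phi(u)W(u). \tag{15}$$

*Lower bound.* Choose $n$ with $u^4\le n<2u^4$. By (5), $\mu_{n,k}(\mathcal K)\sim V_k$ uniformly for $k\le u^{3/4}$. We show that a high local maximum on such a face is usually the global maximum on $\mathcal K_n$.

Fix $q\in F_T$ with $|T|=k+1$. The field $e^{\|h\|^2/2\rho^2}f(q+h)$ has covariance $e^{\langle h,h'\rangle/\rho^2}$. Expanding this exponential gives the representation

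$$f(q+h)=e^{-\|h\|^2/2\rho^2}\Big(\xi+\frac{\langle g,h\rangle}\rho+Z(h)\Big),\qquad Z(h)=\sum_{p\ge2}\frac{\langle\zeta_p,h^{\otimes p}\rangle}{\rho^p\sqrt{p!}}.$$

Here the $\zeta_p$ are standard Gaussian tensors, independent of each other and of $(\xi,g)$. The matrix $G_k$ is a function of $Z$, and passing to $\mathbb P_q$ changes only the law of $g$. Put

$$Y_q=\sup_{h\in\mathcal K_n-q,\ h\ne0}\frac{2\rho^2|Z(h)|}{\|h\|^2}.$$

Under $\mathbb P_q$ we have $\langle g,h\rangle\le0$ for all these $h$. If $Y_q\le u<\xi$, then, with $t=\|h\|^2/2\rho^2>0$,

$$f(q+h)\le e^{-t}(1+t)\,\xi<\xi.$$

In that case $q$ is the unique maximizer on $\mathcal K_n$.

To bound $Y_q$, write $h=\ell\theta$ with $0<\ell\le1$ and $\|\theta\|=1$. The direction $\theta$ lies in the cone $\mathcal C_T\subset H_n$ of functions that are nondecreasing on each of the at most $k+2$ blocks of $T$. Since

$$\|\ell^{p-2}\theta^{\otimes p}-\ell'^{\,p-2}\theta'^{\otimes p}\|\le p\,(|\ell-\ell'|+\|\theta-\theta'\|),$$

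the process $Z(\ell\theta)/\ell^2$ has canonical distance at most $C(|\ell-\ell'|+\|\theta-\theta'\|)$. Its variance is also bounded. The Sudakov–Fernique inequality therefore gives

$$\mathbb EY_q\le C\big(1+\mathbb E\|\operatorname{proj}_{\mathcal C_T}Y\|\big),$$

with $Y$ standard Gaussian in $H_n$.

The projection of a standard Gaussian vector on the monotone cone of $\mathbb R^d$ has mean squared norm $1+\frac12+\dots+\frac1d$ (Amelunxen et al., 2014). Summing over the blocks,

$$\mathbb EY_q\le C\sqrt{(k+2)(1+\log n)}=o(u).$$

Thus $Y_q\le u$ and (13) hold together with probability $1-o(1)$, independently of $\xi$. On this event, $\xi>u$ implies $D_k\ge(1-o(1))u^k$. Apply (8) to the indicator that $q$ is the unique maximizer on $\mathcal K_n$ and $f(q)>u$. We get

$$\mathbb P(M>u)\ge(1-o(1))\,\bar\Phi(u)\sum_{k\le u^{3/4}}c_ku^k\sim\bar\Phi(u)W(u).$$

*The maximizer.* By Theorem 1, the measure $\mathbb P(\alpha^*\in\cdot\,,\ M>u)$ is dominated by $\sum_k\sigma_k((u,\infty))J_k$. Their masses are asymptotically equal, so their normalizations merge in total variation. By (14) and (15), the mixing weights may be replaced by $\pi_u$. The normal limit follows from that of $\pi_u$. QED.

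**Remark 2.** Over a polytope of fixed dimension, the ratio of the tail of the maximum to $\bar\Phi(u)$ grows polynomially in $u$. Here the dimension of the relevant faces grows like $u^{2/3}$, which produces the factor $e^{3L/2}$.

### 4.2 Short length-scales

**Theorem 3.** *As $\rho\to0$,*

$$\rho\log\mathbb E|\mathcal M|\to1/e.$$

*There is also a universal $c_0>0$ such that, for each $\varepsilon>0$ and all small $\rho$, with probability at least $1-e^{-c(\varepsilon)/\rho}$, where $c(\varepsilon)>0$,*

$$\frac{c_0}\rho\le s(\alpha^*)\le\max_{\alpha\in\mathcal M}s(\alpha)\le\frac{1+\varepsilon}\rho,\qquad \frac{c_0}{\sqrt\rho}\le M\le\frac{2+\varepsilon}{\sqrt\rho}.$$

**Proof.** It is classical that $\Lambda_k/\sqrt k\to2$ in probability. Moreover, $\mathbb P(\Lambda_k<(2-\varepsilon)\sqrt k)\le e^{-c_\varepsilon k^2}$ for large $k$, by the large deviation principle of Ben Arous and Guionnet (1997). Hence $\mathbb Ee^{-\Lambda_k^2/4}=e^{-k+o(k)}$, and (3) becomes

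$$\sigma_k(\mathbb R)=\frac{e^{o(k)}}{(e\rho)^k\,k!},$$

where the $o(k)$ term does not depend on $\rho$. Summing over $k$ proves the first claim.

Since $k!\ge(k/e)^k$, the sum over $k>(1+\varepsilon)/\rho$ is exponentially small in $1/\rho$. This gives the upper bound on the number of atoms. The upper bound on $M$ follows from (4) and Theorem 1, which yield

$$\mathbb P(M>u)\le\sqrt2\,e^{1/\rho-u^2/4}\qquad(u\ge0).$$

For the lower bounds, divide $(0,1)$ into $j=\lfloor1/\rho\rfloor$ equal cells. Every function taking the value $(i-1)/j$ or $i/j$ on the $i$-th cell belongs to $\mathcal K$. By the Varshamov–Gilbert bound, at least $e^{j/8}$ of these functions differ pairwise on at least $j/4$ cells. They are then at least $\rho/2$ apart. Sudakov's minoration and Gaussian concentration give a universal $b>0$ with

$$\mathbb P(M\le b/\sqrt\rho)\le e^{-b^2/2\rho}.$$

For $0<\kappa<1$, by (4), the expected number of local maxima with $s(\alpha)\le\kappa/\rho$ and height above $b/\sqrt\rho$ is at most

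$$\sqrt2\,e^{-b^2/4\rho}\sum_{k\le\kappa/\rho}\frac1{\rho^kk!}\le\sqrt2\,\exp\left(\frac{\kappa\log(e/\kappa)-b^2/4}\rho\right).$$

This is exponentially small for a small enough universal $\kappa$. Take $c_0=\min(b,\kappa)$. QED.

## 5 Gaussian Process optimization over a fixed support

Fix $\mathbf z=(z_1<\dots<z_m)$ in $[0,1]$, with $m\ge2$. Let $\Delta_{\mathbf z}$ be the probability simplex of measures on this support.

**Theorem 4.** *(i) Almost surely, the local maxima of $f|_{\Delta_{\mathbf z}}$ are dense in $\Delta_{\mathbf z}$.*

*(ii) Almost surely, there are $C_f<\infty$ and $\eta_f>0$ such that every support containing 0 and 1, with largest gap $\eta\le\eta_f$, satisfies*

$$M-\max_{\Delta_{\mathbf z}}f\le C_f\,\eta^2.$$

**Proof.** (i) Use the cumulative weights $t_i=a_1+\dots+a_i$, $1\le i<m$, as coordinates. For two measures close to the same interior point,

$$\mathcal W_2^2=\sum_i(z_{i+1}-z_i)^2\,|t_i-t_i'|.$$

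Consider the fields $\varepsilon^{-1/2}(f(t+\varepsilon y)-f(t))$, $y\in[-1,1]^{m-1}$. By convergence of covariances and Kolmogorov's tightness criterion, they converge in law in the uniform norm to

$$\rho^{-1}\sum_i(z_{i+1}-z_i)B_i(y_i),$$

with independent two-sided Brownian motions $B_i$.

Almost surely, the maximum of this limit over the cube strictly exceeds its maximum over the boundary. This is an open condition on continuous functions, so it holds for the rescaled fields with probability tending to one. Every neighbourhood of $t$ therefore contains a local maximum almost surely. Apply this to a countable dense set of points $t$.

(ii) Let $q^*$ be the quantile function of $\alpha^*$ and put $k=s(\alpha^*)$, which is finite by Theorem 1. Move each interior atom to the nearest support point. This adds to $q^*$ a combination $h$ of $k$ interval indicators, with coefficients at most $\eta$ in absolute value. For small $\eta$, both $q^*+h$ and $q^*-h$ lie in $\mathcal K$.

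By (9) and monotone convergence, $A=\sup_nA_n(f)$ is almost surely finite. Round the endpoints of the intervals to $I_n$, apply Taylor's formula, and let $n\to\infty$. This gives

$$f(q^*+h)+f(q^*-h)-2M\ge-Ak^2\eta^2.$$

Since $f(q^*-h)\le M$ and $q^*+h\in\Delta_{\mathbf z}$, the claim follows. QED.

**Remark 3.** After finitely many observations with Gaussian noise of positive variance, the posterior law of $f$ has a bounded density with respect to the prior. The almost sure conclusions of Theorems 1 and 4 therefore hold for posterior samples too. In particular, Thompson sampling over all of $\mathcal P$ almost surely proposes a finitely supported measure at every round.

## 6 Conclusions

We have determined the intensity of the local maxima of the WSE process over all probability measures on an interval. Discreteness need not be assumed: every local optimum is discrete, and the length-scale sets the size of the support. Fixing the support creates infinitely many local maxima, although it changes the optimal value by at most the square of the mesh, up to a random constant.

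The rate $1/(e\rho)$ concerns the expected number of local maxima, and we have not proved that the typical number has the same rate. Nor have we proved that the upper constants in Theorem 3 are attained, that is, that $\sqrt\rho\,M\to2$ and $\rho\,s(\alpha^*)\to1$. Posteriors given noise-free observations are not covered by Remark 3.
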